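# On the Tail Index of Maximum Likelihood Pareto Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of Pareto kernels are a basic example in which a Bayesian kernel mixture estimates the tail index consistently. We ask what the likelihood of this model does without a prior. The nonparametric maximum likelihood estimator recovers the density at a nearly parametric rate, yet we show that, with probability tending to one, its tail index is less than half of the true one. The ratio of the fitted index to the true index converges in distribution to a random variable $\zeta\in(0,1/2)$. The law of $\zeta$ does not depend on the true mixture, which may have infinitely many components. We identify $\zeta$ through a likelihood problem for a Poisson process, show that it takes arbitrarily small values, and prove that $P(\zeta>1/2-\epsilon)=\epsilon^{3/16+o(1)}$. A slowly vanishing lower bound on the leading weight restores consistency.

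## 1 Introduction

Heavy tailed data are often fitted with a kernel mixture, so that one model covers both the bulk and the extremes. Whether the fit can be trusted beyond the range of the data depends on its right tail index $\alpha_+(F)=\liminf_{x\to\infty}\{-\log\overline F(x)/\log x\}$, where $\overline F=1-F$. Li, Lin and Dunson (2019) showed that many location-scale mixture priors fix this index in advance. They obtained posterior consistency for the Pareto mixtures
$$\overline F_G(x)=\int_0^\infty x^{-u}\,G(du),\qquad x\ge1,\tag{1}$$
whose tail index is the left endpoint of the support of $G$. Their prior singles out the heaviest component and keeps its weight above a floor that tends to zero more slowly than $1/\log n$.

This raises two questions about where the consistency comes from. (i) If Model (1) is fitted by maximum likelihood, with no prior and no floor, does the fit have the right tail index? (ii) If not, what tail index does it have? The answer to (i) is negative even when the data are exactly Pareto. We answer (ii) with a limit law that is the same for every true distribution with a bounded density in the class they considered.

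The nonparametric maximum likelihood estimator (NPMLE) has a long history. On the logarithmic scale, (1) is an exponential mixture, for which Jewell (1982) proved existence, uniqueness and weak consistency. Lindsay (1983) developed the general theory. For various exponential families, Polyanskiy and Wu (2020) bounded the number of atoms, and Zhang (2026) and Zhang and Volgushev (2026) obtained nearly parametric and parametric rates. These results do not determine the smallest atom, whose weight may tend to zero. Tokdar, Jiang and Cunningham (2022) obtained posterior rates for the tail index in a model that contains it as an explicit parameter.

The closest precedents concern two-component mixtures. The Fisher information for the weight of a second exponential component is infinite when its rate is at most half the true rate (Li, Chen and Marriott 2009), and the likelihood ratio statistic for homogeneity diverges at rate $\log\log n$ (Liu, Pasarica and Shao 2003). Battey, McCullagh and Xiang (2024) study related boundary behavior when both components are known. There is also an analogy with the Grenander estimator, whose value at zero has a limit described by a Poisson process (Woodroofe and Sun 1993). To our knowledge, no limit law was available for the smallest atom of the NPMLE, even for a single true component.

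Section 2 introduces the estimator and the limiting problem. Section 3 states the limit theorem and describes the limit law. Section 4 treats the weight floor, and Section 5 discusses what remains open. All proofs are in Appendix A.

## 2 Preliminaries for Maximum Likelihood in Pareto Mixtures

### 2.1 The Model and the Estimator

Let $X_1,\dots,X_n$ be i.i.d. from $F_0=F_{G_0}$. We assume the following condition throughout.

**(A)** $G_0=w_0\delta_{\alpha_0}+(1-w_0)H_0$, where $\alpha_0>0$, $w_0\in(0,1]$, and $H_0$ is a probability measure with finite mean on $[\alpha_0(1+\beta),\infty)$ for some $\beta>0$.

Without the finite mean, this is the class $\mathcal{CM}_e\cap\mathcal P_2$ of Li, Lin and Dunson (2019). The finite mean says that the density of $F_0$ is bounded. The measure $H_0$ may be discrete or continuous.

The NPMLE $\hat G_n$ maximizes $\prod_i\int uX_i^{-u-1}G(du)$ over all probability measures on $(0,\infty)$. It is unique and has finite support. We write $\hat F_n=F_{\hat G_n}$ and
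$$\hat\alpha_n=\alpha_+(\hat F_n)=\min\operatorname{supp}\hat G_n.$$

### 2.2 A Likelihood Problem for the Poisson Process

Let $N$ be a unit rate Poisson process on $(0,\infty)$, with points $\Gamma_1<\Gamma_2<\cdots$. It is the limit of the transformed sample $\{nw_0X_i^{-\alpha_0}\}$, in which the largest observations come first. On this scale, a Pareto component of index $u\alpha_0$ adds a multiple of $s^{u-1}$ to the intensity.

For a measure $\nu$, write $L_\nu(s)=\int s^{u-1}\nu(du)$. If $\nu$ is a finite measure on $(0,1/2)$, define for $0<u<1/2$
$$W(u)=\lim_{T\to\infty}\int_0^Ts^{u-1}\{dN(s)-ds\},\qquad
D_\nu(u)=W(u)-\sum_{i\ge1}\Gamma_i^{u-1}\frac{L_\nu(\Gamma_i)}{1+L_\nu(\Gamma_i)}.\tag{2}$$
Almost surely, both functions are finite and analytic on $(0,1/2)$. The quantity $D_\nu(u)$ is the Poisson score at the intensity $1+L_\nu$ in the direction $s^{u-1}$.

**Definition 1.** A *solution of the Poisson problem* is a finite measure $\nu$ on the open interval $(0,1/2)$ such that $D_\nu\le0$ on $(0,1/2)$ and $D_\nu=0$ $\nu$-almost everywhere.

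**Proposition 1.** *Almost surely, the Poisson problem has exactly one solution $\nu$. It consists of infinitely many atoms $0<\zeta_1<\zeta_2<\cdots$, which increase to $1/2$. Moreover, $D_\nu<0$ on $(0,\zeta_1)$.*

We write $\zeta=\zeta_1$. Its definition involves no unknown parameter.

## 3 Tail Index of the Maximum Likelihood Fit

**Theorem 1.** *Under (A),*
$$\hat\alpha_n/\alpha_0\xrightarrow{d}\zeta,\qquad\text{and in particular}\qquad P(\hat\alpha_n<\alpha_0/2)\to1.$$
*Let $z_n=(nw_0)^{1/\alpha_0}$. Jointly with this convergence, and locally uniformly in $y>0$,*
$$n\{1-\hat F_n(z_ny)\}\xrightarrow{d}y^{-\alpha_0}+\sum_{j\ge1}\frac{\nu\{\zeta_j\}}{\zeta_j}\,y^{-\alpha_0\zeta_j}.\tag{3}$$

Here $z_n$ is the order of the sample maximum. At that scale the fit consists of the true tail together with an infinite sequence of heavier Pareto tails. The components with index below $\alpha_0/2$ have total weight only $O_P(n^{-1/2})$, and the squared Hellinger error of the fit is $O_P(n^{-1}\log^3n)$. Nevertheless, these components control every extrapolation beyond the sample.

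**Corollary 1.** *Let $np_n\to0$, and let $q_n$ and $\hat q_n$ be the upper $p_n$-quantiles of $F_0$ and $\hat F_n$. Under (A),*
$$\frac{\log(\hat q_n/z_n)}{\log(q_n/z_n)}\xrightarrow{d}\frac1\zeta>2.$$
*In particular, $\hat q_n/q_n\to\infty$ in probability.*

The next theorem shows that neither endpoint of the interval $(0,1/2)$ can be moved.

**Theorem 2.** *(i) $P(\zeta<\epsilon)>0$ for every $\epsilon>0$.*

*(ii) As $\epsilon\downarrow0$, $P(\zeta>1/2-\epsilon)=\epsilon^{3/16+o(1)}$.*

With probability tending to one, the fitted distribution therefore has infinite variance if $\alpha_0\le4$, and infinite mean if $\alpha_0\le2$. For every $\alpha_0$, the probability of an infinite fitted mean stays away from zero. Since $\zeta$ is not constant, multiplying $\hat\alpha_n$ by a correction factor does not make it consistent.

The exponent in (ii) is the persistence exponent of random polynomials. Its existence is due to Dembo, Poonen, Shao and Zeitouni (2002), and its value to Poplavskyi and Schehr (2018) and FitzGerald, Tribe and Zaboronski (2022). We use their result and show that it governs the NPMLE.

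**Remark 1.** Two steps in the proof of Theorem 1 go beyond a routine passage to the limit. The first is to exclude mass at $u=1/2$. Any sufficiently large point mass there would satisfy the inequalities in Definition 1, and the Hellinger rate is too weak to rule it out. Lemma A.5 does so by a weighted form of the likelihood equations. The second is to exclude atoms of vanishing mass to the left of $\zeta$. This rests on an exact monotonicity of the score in the largest observation, proved in Lemma A.8.

## 4 Consistency under a Weight Floor

The spurious components are so light that a very small floor prevents them from being the leading component. Let $\check G_n$ maximize the likelihood among the $G$ that give mass at least $\underline w_n$ to the left endpoint of their support.

**Theorem 3.** *Suppose that (A) holds, $\underline w_n\to0$, and $n^c\underline w_n\to\infty$ for every $c>0$. Then $\alpha_+(F_{\check G_n})\to\alpha_0$ in probability.*

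The floors used by Li, Lin and Dunson (2019) satisfy these conditions. For the maximum likelihood fit, the floor alone thus separates consistency from the behavior in Theorem 1.

## 5 Discussion

In a correctly specified Pareto mixture, unrestricted maximum likelihood produces a tail that is too heavy by a random factor exceeding two in the exponent. The law of that factor is universal. After taking logarithms, the same statement applies to the limiting hazard rate of the NPMLE of a completely monotone density.

We have no closed form for the law of $\zeta$ and no rate of convergence in Theorem 1. The proof uses the atom and the gap in (A), so mixing distributions without them are not covered. The theorem concerns the exact maximizer, and an algorithm stopped early may miss the light components. Finally, a posterior averages the likelihood, so our results do not imply that it needs a floor.

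## Appendix A: Technical Proofs

Replacing $X_i$ by $X_i^{\alpha_0}$ and decreasing $\beta$, we assume $\alpha_0=1$ and $\beta\le1$. Put
$$\ell=\log n,\quad S=nw_0,\quad r=n^{\beta/80},\quad\delta_n=\ell^{-0.95},\quad t_0=\ell^{12}.$$
We write $\eta=1/2-u$, and $|\mu|$ for the total mass of $\mu$. Positive constants $c,C$ may change from line to line, and $n$ is always large.

Let $s_1<\dots<s_n$ be the points $S/X_i$, with counting function $N_n$. Under $F_G$, their intensity on $(0,S]$ is $\lambda_G=L_{\nu_G}$, where $\nu_G(du)=nuS^{-u}G(du)$. For $G_0$ we write $\lambda_0$ and $\nu_0$. By (A),
$$1\le\lambda_0(s)\le1+C(s/S)^\beta.\tag{A.1}$$
We couple the samples with $N$ by setting $\int_0^{s_i}\lambda_0=n\Gamma_i/\Gamma_{n+1}$. Then $s_i\to\Gamma_i$ almost surely for each $i$.

We also need restricted fits. For fixed $a\in[0,1/2)$, the *$a$-fit* maximizes the likelihood over the $G$ with no mass below $a$. We denote its intensity and measure by $\lambda_n$ and $\nu_n$. It has finite support, and its first order conditions are
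$$D_n(u):=\int_0^Ss^{u-1}\Big\{\frac{dN_n(s)}{\lambda_n(s)}-ds\Big\}\le0\quad(u\ge a,\ u>0),\tag{A.2}$$
with equality at the atoms (Lindsay 1983). An *$a$-solution* is defined as in Definition 1, with $(0,1/2)$ replaced by $J_a=(0,1/2)\cap[a,1/2)$. The case $a=0$ is the unrestricted one.

The function $u\mapsto ux^{-u}$ increases up to $1/\log x$ and decreases afterwards. Hence, with probability tending to one, the $a$-fit is supported in
$$[1/\max_i\log X_i,\ 1/\min_i\log X_i]\subset U_n:=[1/(2\ell),n^2].$$

The first lemma is a standard bracketing argument; compare Wong and Shen (1995) and the entropy bounds of Gao, Li and Wellner (2010).

**Lemma A.1.** *There is a constant $C_0$ such that, with probability tending to one, every $G$ on $U_n$ whose likelihood is at least that of $G_0$ satisfies*
$$\int_0^S\big(\sqrt{\lambda_G}-\sqrt{\lambda_0}\big)^2ds\le C_0\ell^3.\tag{A.3}$$

**Proof.** Cover $U_n$ by $O(\ell)$ disjoint intervals $[2v/3,4v/3)$. The density of $\log X$ under $F_G$ is
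$$p_G(t)=\sum_v\sum_{j\ge0}m_{vj}\frac{v(vt)^je^{-vt}}{j!},\qquad m_{vj}=\int_{[2v/3,4v/3)}\frac uv\Big(1-\frac uv\Big)^jG(du),$$
and $|m_{vj}|\le2\cdot3^{-j}$. Round $m_{vj}$ up to a multiple of $n^{-2}$ for $j\le2\ell$, and replace it by $2\cdot3^{-j}$ otherwise. This gives one of $e^{O(\ell^3)}$ functions $p^+\ge p_G$, with $\int(p^+-p_G)\le1/n$.

Write $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and $p_0=p_{G_0}$. Markov's inequality for the square root of the likelihood ratio gives
$$P\Big\{\prod_i(p^+/p_0)(\log X_i)\ge1\Big\}\le\exp\{1/2-nh^2(p^+,p_0)/2\}.$$
Take a union bound and use $h(p_G,p^+)\le n^{-1/2}$. The left side of (A.3) equals $nh^2(p_G,p_0)$. ∎

**Lemma A.2.** *Suppose that $G$ satisfies (A.3). Then $\lambda_G\ge1-r^{-4}$ on $[1/n,S]$, and $\nu_G(0,1/2+\delta_n]\le C\ell^3$. If $|g(u)|\le1$ and $|g(u)-g(1)|\le2|u-1|$ for $u\ge1/2$, then uniformly in $0<s\le r$,*
$$\int_{u>1/2+\delta_n}g(u)s^{u-1}\nu_G(du)=g(1)+O(\ell^{-10}s^{-1/2}).\tag{A.4}$$

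**Proof.** The function $x\mapsto\lambda_G(\sqrt S e^x)$ is convex. By (A.1) and (A.3), each subinterval of $[-3,3]$ of length $1/2$ contains a point where it equals $1+O(n^{-\beta/5})$. Convexity extends this estimate to all of $[-1,1]$.

Put $\pi(du)=S^{(u-1)/2}\nu_G(du)$. The estimates at $x=0,\pm1$ give $|\pi|=1+O(n^{-\beta/5})$ and $\int\{\cosh(u-1)-1\}d\pi=O(n^{-\beta/5})$. Hence
$$\pi\{u:|u-1|>n^{-\beta/15}\}=O(n^{-\beta/15}).\tag{A.5}$$
The part of $\nu_G$ within $n^{-\beta/15}$ of $1$ therefore contributes $g(1)+O(\ell n^{-\beta/15})=g(1)+o(r^{-4})$ to the integral in (A.4), for $1/n\le s\le S$. Taking $g=1$ proves the lower bound on $\lambda_G$. For $s<1/n$, both this contribution and $g(1)$ are $O(s^{-1/4})$, which is within the error in (A.4).

Let $\nu^*$ be the rest of $\nu_G$. For $1\le s\le r^2$, the preceding estimate, (A.1), (A.3) and the Cauchy–Schwarz inequality give
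$$(\log2)\int s^u\,d\nu^*\le\int_s^{2s}L_{\nu^*}\le1+\int_s^{2s}|\lambda_G-\lambda_0|\le C\ell^3s^{1/2}.$$
The choice $s=1$ bounds the mass. The choice $s=r^2$ shows that
$$\int_{u>1/2+\delta_n}s^{u-1/2}d\nu^*\le C\ell^3r^{-\delta_n}\qquad(0<s\le r).$$
Finally, $r^{-\delta_n}$ is smaller than every power of $1/\ell$. ∎

We now collect the required bounds on the data. Let $dM_n=dN_n-\lambda_0ds$ and $B_n(x)=\int_1^{e^x}s^{-1/2}dM_n(s)$. Let $I=[\log t_0,\log S]$, and let $\|\cdot\|$ be the norm of $L^2(I)$. Define $\Omega_n(K)$ as the event on which the $a$-fit satisfies (A.3) and the following hold.

- **(E1)** $s_1\ge1/K$, $N_n(1)\le K$, and $\#\{i:s_i\ge S-t\}\le Kt$ for all $t>0$.
- **(E2)** $|B_n(x)|\le K\min\{(1+x)^{2/3},\ell^{1/2}\}$ for $0\le x\le\log S$.
- **(E3)** For $b=\ell^{-2/3}$ and $b=\ell^{1/3}$, the linear interpolant $B^b$ of $B_n$ on a fixed equal partition of $I$, with mesh in $[b/2,b]$, satisfies $\|(B^b)'\|^2\le K\ell/b$ and $\|B_n-B^b\|^2\le K\ell b$.

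We have
$$\lim_{K\to\infty}\liminf_{n\to\infty}P(\Omega_n(K))=1.\tag{A.6}$$
Indeed, the last part of (E1) follows from (A.1) and Daniels' bound $P\{\sup_t\mathbb F_n(t)/t\ge x\}\le1/x$ for the uniform empirical distribution function. Symmetrization and Doob's inequality give $E\sup_{x\le z\le y}|B_n(z)-B_n(x)|^2\le C(y-x)$. Markov's inequality then yields (E3), and also (E2) after a union bound over dyadic intervals.

On $\Omega_n(K)$, constants may depend on $K$. Integration by parts in (E2) gives
$$|N_n(s)-s|\le Cs^{2/3}\qquad(1\le s\le r).\tag{A.7}$$
For smooth $\phi$, smooth unimodal $0\le\psi\le2$, and either value of $b$, we also have
$$\Big|\int_I\phi\psi\,dB_n\Big|\le C\ell^{1/2}\big(b^{-1/2}\|\phi\|+b^{1/2}\|\phi'\|\big).\tag{A.8}$$
To see this, write the integral as $\int\phi\psi(B^b)'-\int(\phi'\psi+\phi\psi')(B_n-B^b)$. Then use (E2), (E3), $\int|\psi'|\le4$, and $\sup|\phi|\le C(b^{-1/2}\|\phi\|+b^{1/2}\|\phi'\|)$.

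The same maximal inequality applies to $B(x)=\int_1^{e^x}s^{-1/2}(dN-ds)$. Thus almost surely $B(x)=O(x^{2/3})$, $N(s)-s=O(s^{2/3})$, and $W(u)\le C\eta^{-2/3}-1/u$, with random constants.

**Lemma A.3.** *Let $\mu$ be a finite measure on $(0,1)$, $u\in(0,1/2)$, $m=\mu[u,1)$, and $A\ge1$. Let $2^{1+1/\eta}A(1+m^2)\le t\le\infty$. If a counting function $N^*$ satisfies $N^*(2s)-N^*(s)\ge s/2$ for $A\le s\le t/2$, then*
$$\int_0^ts^{u-1}\frac{L_\mu}{1+L_\mu}\,dN^*\ge\frac{A^{-2\eta}\min(m,m^u)}{64\eta}.$$

**Proof.** Let $\sigma=A\max(1,m^{1/(1-u)})$. For $s\ge\sigma$, we have $L_\mu/(1+L_\mu)\ge ms^{u-1}/2$. Each interval $(2^j\sigma,2^{j+1}\sigma]$ with $0\le j\le1/\eta$ therefore contributes at least $m\sigma^{-2\eta}/64$. Moreover, $m\sigma^{-2\eta}\ge A^{-2\eta}\min(m,m^u)$. ∎

Let $\mu_n$ be the restriction of $\nu_n$ to $(0,1/2+\delta_n]$, and define
$$W_t(u)=\int_0^ts^{u-1}(dN_n-ds),\qquad\Sigma_t(u)=\int_0^ts^{u-1}\frac{L_{\mu_n}}{1+L_{\mu_n}}\,dN_n.$$
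By (A.4) with $g=1$, (E1) and (A.7),
$$\int_0^ts^{u-1}\Big(\frac{dN_n}{\lambda_n}-ds\Big)=W_t(u)-\Sigma_t(u)+o(1)\tag{A.9}$$
on $\Omega_n(K)$, uniformly over $1\le t\le r$ and $0<u\le1$ with $t^{u-1/2}\le2$.

**Lemma A.4.** *On $\Omega_n(K)$, $D_n=W_r-\Sigma_r+o(1)$ uniformly on $(0,1/2-\delta_n]$. Every atom $u$ of $\mu_n$ in this interval satisfies $u\ge c$ and $\mu_n[u,1)\le C(1/2-u)^{1/3}$.*

**Proof.** The part of $D_n(u)$ omitted from (A.9) with $t=r$ is
$$\int_{\log r}^{\log S}\frac{e^{-\eta x}}{\lambda_n(e^x)}\,dB_n(x)+\int_r^Ss^{u-1}\frac{\lambda_0-\lambda_n}{\lambda_n}\,ds.$$
The first integrand is log-concave and at most $2r^{-\delta_n}$, so the first integral is $O(\ell^{1/2}r^{-\delta_n})$. In the second, $|\lambda_0-\lambda_n|/\lambda_n\le C|\sqrt{\lambda_0}-\sqrt{\lambda_n}|$, so (A.3) bounds it by $C\ell^2r^{-\delta_n}$. Both bounds tend to zero.

By (A.1), (E1) and (E2), $W_r(u)\le C\eta^{-2/3}-1/u$. At an atom we have $D_n(u)=0$. Put $m=\mu_n[u,1)\le C\ell^3$. Lemma A.3 applies with $t=r$ and a constant $A$, and gives
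$$1/u+c\eta^{-1}\min(m,m^u)\le C\eta^{-2/3}.$$
This implies first $u\ge c$, and then $m\le C\eta^{1/3}$. ∎

**Lemma A.5.** *The mass $m_n=\mu_n(1/2-\delta_n,1/2+\delta_n]$ tends to zero uniformly on $\Omega_n(K)$.*

**Proof.** Suppose that $m_n\ge\epsilon>0$ along a sequence of outcomes in $\Omega_n(K)$, and let constants depend on $\epsilon$. By Lemma A.4, all atoms of $\mu_n$ outside this window lie in $[c,1/2-c]$ and have total mass at most $C$. In particular $|\mu_n|\le Cm_n$.

*Step 1: bounds on the fitted intensity.* Let $v$ be the largest atom of $\nu_n$, and suppose $v\ge1$. Each $\lambda_n(s_i)$ is at least $1/2$ and at least $\lambda_n(S)(s_i/S)^{v-1}$, hence at least their geometric mean. From $D_n(v)=0$ and (E1),
$$\frac Sv=\sum_i\frac{(s_i/S)^{v-1}}{\lambda_n(s_i)}\le\Big(\frac2{\lambda_n(S)}\Big)^{1/2}\sum_i(s_i/S)^{(v-1)/2}\le\Big(\frac2{\lambda_n(S)}\Big)^{1/2}\frac{2KS}{v+1}.$$
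Thus $\lambda_n(S)\le8K^2$. If $v<1$, then $\lambda_n$ is decreasing.

By Lemma A.2, $\lambda_n=1+O(\ell^{-3})$ on $[t_0/e,t_0]$. Since $\log\lambda_n(e^x)$ is convex, the function $\psi(x)=1/\lambda_n(e^x)$ is unimodal and in either case satisfies
$$c\le\psi\le2,\qquad\psi'\le C\ell^{-3}\psi\quad\text{on }I.$$
By (A.3), the function $y(x)=e^{x/2}(\lambda_n-\lambda_0)(e^x)$ then satisfies $\|y\|\le C\ell^{3/2}$.

*Step 2: a weighted likelihood inequality.* For $d=1/2$ or $d=\ell^{-0.9}$, put
$$g_d(u)=\frac d{u-1/2+d},\qquad V_d(s)=\int g_d(u)s^{u-1}(\nu_n-\nu_0)(du),\qquad v_d(x)=e^{x/2}V_d(e^x).$$
The pole of $g_d$ is not an atom of $\nu_n$, and $v_d'=d(y-v_d)$. Since $D_n$ vanishes on the support of $\nu_n$, and $g_d\ge0\ge D_n$ on that of $\nu_0$, we have $\int g_dD_n\,d(\nu_n-\nu_0)\ge0$. Equivalently,
$$\int_Iv_dy\psi\,dx\le\int_Iv_d\psi\,dB_n+\int_0^{t_0}V_d\Big(\frac{dN_n}{\lambda_n}-ds\Big).\tag{A.10}$$

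Applying (A.4) to the fit and to $G_0$ gives
$$V_d(s)=\int g_d(u)s^{u-1}\mu_n(du)+O(\ell^{-10}s^{-1/2})\qquad(s\le r).\tag{A.11}$$
At the atoms of $\mu_n$ we have $|g_d|\le C$, $|W_{t_0}|\le C\log\ell$, and $0\le\Sigma_{t_0}\le Cm_n\log\ell$. Also $\mu_n\{g_d<0\}\le C$. By (A.9) and (A.11), the last term of (A.10) is at most $Cm_n\log\ell$.

On the left of (A.10), substitute $y=v_d+v_d'/d$ and integrate by parts. The boundary term at $\log S$ is nonnegative, so Step 1 gives
$$\int_Iv_dy\psi\,dx\ge c\|v_d\|^2-v_d(\log t_0)^2/d.$$

On the interval $[\log t_0,\log t_0+1/\delta_n]$, (A.11) shows that $cm_n\le v_d\le Cm_n$. Indeed, $g_d=1+o(1)$ in the window. The other atoms contribute a bounded nonnegative amount if $d=1/2$, and $o(1)$ if $d=\ell^{-0.9}$. Hence $\|v_d\|^2\ge cm_n^2/\delta_n$, which dominates both $v_d(\log t_0)^2/d$ and $m_n\log\ell$. For both values of $d$, we conclude that
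$$c\ell^{0.95}\le\|v_d\|^2\le C\int_Iv_d\psi\,dB_n.\tag{A.12}$$

*Step 3: the noise is too small.* Let $p=v_{1/2}$, so that $p'=(y-p)/2$. By (A.8) with $b=\ell^{-2/3}$,
$$\Big|\int_Ip\psi\,dB_n\Big|\le C(\ell^{5/6}\|p\|+\ell^{5/3}).$$
Together with (A.12), this gives $\|p\|\le C\ell^{5/6}$ and $|\int_Ip\psi\,dB_n|\le C\ell^{5/3}$.

Now take $d=\ell^{-0.9}$ and write $v_d=2dp+\phi$. Then $\phi'=d(p-v_d)$, in which $y$ has cancelled. By (A.12) and (A.8) with $b=\ell^{1/3}$,
$$\|v_d\|^2\le C\big\{d\ell^{5/3}+\ell^{1/3}(\|v_d\|+1)+d\ell^{2/3}(\ell^{5/6}+\|v_d\|)\big\}.$$
Thus $\|v_d\|^2\le C\ell^{23/30}$, contradicting the lower bound in (A.12). ∎

**Lemma A.6.** *Almost surely, there is at most one $a$-solution.*

**Proof.** Let $\nu$ and $\tilde\nu$ be two $a$-solutions. Put $\lambda=1+L_\nu$, $\tilde\lambda=1+L_{\tilde\nu}$, $\sigma=\nu-\tilde\nu$, and $E=L_\sigma$. For $d>0$, let $g=\eta/(\eta+d)$ and $V(s)=\int g\,s^{u-1}d\sigma$. The defining conditions give
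$$\int_0^\infty\frac{VE}{\lambda\tilde\lambda}\,dN=\int g\,(D_{\tilde\nu}-D_\nu)\,d\sigma\le0.$$
Fubini's theorem applies because $\sum_i\Gamma_i^{u-3/2}\le C/\eta$ and $g\le\eta/d$.

Set $v(x)=\int ge^{-\eta x}d\sigma$ and $y(x)=\int e^{-\eta x}d\sigma$. These functions and their derivatives are bounded on $[0,\infty)$, uniformly in $d$. Since $\lambda\tilde\lambda=1+O(s^{-1/2})$ and $N(s)-s=O(s^{2/3})$,
$$\int_T^\infty\frac{VE}{\lambda\tilde\lambda}\,dN=\int_{\log T}^\infty vy\,dx+O(T^{-1/3}),$$
uniformly in $d$. The function $z=y-v$ satisfies $z'=-d\cdot v$. It vanishes at infinity because $\sigma$ has no mass at $1/2$. Therefore
$$\int_{\log T}^\infty vy\,dx=\int_{\log T}^\infty v^2dx+\frac{z(\log T)^2}{2d}\ge0.$$

It follows that $\int_0^TVE/(\lambda\tilde\lambda)\,dN\le CT^{-1/3}$. Letting $d\to0$ and then $T\to\infty$ gives $E(\Gamma_i)=0$ for all $i$. The function $x\mapsto E(e^x)$ is entire of exponential type and has exponentially many zeros. By Jensen's formula it vanishes identically, so $\sigma=0$. ∎

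**Lemma A.7.** *Almost surely, an $a$-solution $\nu^a$ exists. Under the coupling, $\mu_n\to\nu^a$ weakly and $D_n\to D_{\nu^a}$ locally uniformly on $(0,1/2)$, in probability.*

**Proof.** Fix $K$ and an outcome that belongs to $\Omega_n(K)$ along a subsequence. By Lemmas A.4 and A.5, $\mu_n$ is supported in $[c,1/2+\delta_n]$, and
$$\mu_n[1/2-\eta,1)\le C\eta^{1/3}+o(1)\qquad(0<\eta\le1/2).$$
A further subsequence therefore converges weakly to a finite measure $\mu$ concentrated on $J_a$.

On compact subsets of $(0,1/2)$, the contributions of $(T,r]$ to $W_r$ and $\Sigma_r$ vanish as $n\to\infty$ and then $T\to\infty$. This follows from (E2), (A.7), and $L_{\mu_n}(s)\le Cs^{\delta_n-1/2}$ for $s\ge1$. The contributions of $(0,T]$ converge because $s_i\to\Gamma_i$. By Lemma A.4, $D_n\to D_\mu$ locally uniformly.

Each support point of $\mu$ is a limit of atoms of $\mu_n$, so (A.2) shows that $\mu$ is an $a$-solution. By Lemma A.6, the limit is the same for all such subsequences. Existence and convergence in probability now follow from (A.6). ∎

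The next lemma counts sign changes, as in the uniqueness theory of Lindsay and Roeder (1993). We use the Descartes–Laguerre rule (Pólya and Szegő 1976, Part V). For a nonzero signed measure $\sigma$ with compact support in $(0,\infty)$, the number of real zeros of $u\mapsto\int t^u\sigma(dt)$ is at most the number of sign changes of $\sigma$. For finite sums, the difference is even. Zeros are counted with multiplicity.

**Lemma A.8.** *Let $a>0$. Replace $s_1$ by $\tilde s_1<s_1$, keep the other points, and mark the resulting $a$-fit with a tilde. Put $Q=\tilde D_n-D_n$. Then $\tilde s_1^{\,1-u}Q(u)$ is positive and decreasing for $u<a$.*

**Proof.** The function $Q$ extends to all real $u$ as
$$Q(u)=\frac{\tilde s_1^{\,u-1}}{\tilde\lambda_n(\tilde s_1)}-\frac{s_1^{u-1}}{\lambda_n(s_1)}+\sum_{i\ge2}c_is_i^{u-1},$$
where $c_i$ has the sign of $E(s_i)$ and $E=\lambda_n-\tilde\lambda_n$. Let $k$ be the number of sign changes of these coefficients, and let $\rho$ be the number of zeros of $Q$ in $[a,\infty)$. Then $\rho\le k$, and we claim equality.

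If the two fits coincide, then $k=1$ and $Q$ vanishes at an atom, so the claim holds. Otherwise $\sigma=\nu_n-\tilde\nu_n$ has $j\ge1$ sign changes, because both mixing distributions have mass one. Thus $E$ has at most $j$ positive zeros.

Let $\varsigma$ be the sign of the last atom of $\sigma$, which is also the sign of $E$ at infinity. Let $\iota=1$ if the last nonzero coefficient of $Q$ has sign $\varsigma$, and $\iota=0$ otherwise. By (A.2), $\sigma\{u\}Q(u)\le0$ for every $u$. Adding a large value of $u$ when $\iota=1$, we find $j+\iota+1$ points of $[a,\infty)$ at which $Q$ weakly alternates in sign. Hence $\rho\ge j+\iota$. There are three cases.

*Case 1: all $c_i$ vanish.* Then $k=1\le\rho$.

*Case 2: the first nonzero $c_i$ is negative, or $E(\tilde s_1)<0$.* The sequence $(-1,c_2,\dots,c_n,\varsigma)$ has $k-\iota$ sign changes, and each forces a zero of $E$. So $k\le j+\iota\le\rho$.

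*Case 3: the first nonzero $c_i$ is positive and $E(\tilde s_1)\ge0$.* The same count for $(c_2,\dots,c_n,\varsigma)$ gives $k\le\rho+1$. Suppose that $k=\rho+1$. By parity, $Q$ has $k$ real zeros, one of them at some $u_0<a$.

The sum of the first two terms of $Q(u_0)$ is positive, because $\tilde\lambda_n(\tilde s_1)\le\lambda_n(\tilde s_1)$ and $s^{u_0-1}/\lambda_n(s)$ is strictly decreasing. After merging these two terms, the sequence of terms has $k-2$ sign changes. Let $R(t)$ be the sum of the terms of $Q(u_0)$ attached to points at most $t$. Then $R$ has compact support and at most $k-2$ sign changes. Summation by parts gives
$$Q(u)=(u_0-u)\int t^{u-u_0-1}R(t)\,dt.$$
So $Q$ has at most $k-1$ real zeros, a contradiction.

This proves the claim. The function $\tilde s_1^{\,1-u}Q(u)$ is positive at $-\infty$ and has no zero below $a$. Its derivative is an exponential sum with $k-1$ sign changes, and has $k-1$ zeros in $[a,\infty)$ by Rolle's theorem. The derivative therefore has no zero below $a$, and it is negative near $-\infty$. ∎

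**Proof of Proposition 1.** Existence and uniqueness are Lemmas A.6 and A.7 with $a=0$. The function $D_\nu$ is analytic and tends to $-\infty$ at zero. Hence $\nu$ is discrete, and its atoms can accumulate only at $1/2$.

If there were finitely many atoms, the sum in (2) would stay bounded as $u\uparrow1/2$, and $W$ would be bounded above. But $\sqrt{2\eta}\,W(1/2-\eta)$ converges in distribution to a standard normal as $\eta\downarrow0$. Thus $\limsup_{u\uparrow1/2}W(u)=\infty$ has probability at least $1/2$. This is a tail event for the increments of $N$, so it has probability one.

For the last assertion, fix a rational $a\in(0,1/2)$. Let $\mathcal B$ be the event that $\zeta>a$ and $D_\nu$ has a zero in $(0,a)$. It suffices to show that $P(\mathcal B)=0$.

Form $\tilde N$ by replacing $\Gamma_1$ with a conditionally independent copy $\tilde\Gamma_1$, given $\Gamma_2,\Gamma_3,\dots$. By Jensen's inequality, both processes belong to $\mathcal B$ with probability at least $P(\mathcal B)^2$. Suppose that they do, and label them so that $\tilde\Gamma_1<\Gamma_1$. Their solutions $\nu$ and $\tilde\nu$ are then also their $a$-solutions.

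The two coupled samples differ only in the largest observation. Let $Q=\tilde D_{\tilde\nu}-D_\nu$. By Lemmas A.7 and A.8, $\tilde\Gamma_1^{1-u}Q(u)$ is nonnegative and nonincreasing on $(0,a)$. By (2), it extends analytically to all $u<1/2$, with the positive limit $1/\{1+L_{\tilde\nu}(\tilde\Gamma_1)\}$ at $-\infty$. It cannot vanish on an interval, so it is strictly positive on $(0,a)$. At a zero of $D_\nu$ this gives $\tilde D_{\tilde\nu}>0$, contradicting Definition 1. ∎

**Proof of Theorem 1.** Take $a=0$. Since $\mu_n\to\nu$ and $\nu\{\zeta\}>0$, we have $\hat\alpha_n\le\zeta+o_P(1)$. By Lemma A.4, $\hat\alpha_n$ is bounded away from zero in probability. Also $D_n(\hat\alpha_n)=0$, while $D_n\to D_\nu$ locally uniformly and $D_\nu<0$ on $(0,\zeta)$. Hence $\hat\alpha_n\to\zeta$ in probability under the coupling.

Integrating (A.4) with $g=1$ gives
$$\Lambda_n(s):=n\{1-\hat F_n(S/s)\}=s+\int u^{-1}s^u\mu_n(du)+O(\ell^{-10}s^{1/2})\qquad(s\le r).$$
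Taking $s=1/y$ proves (3). The bound on the total weight stated after the theorem follows from $\hat G_n(du)=(nu)^{-1}S^u\nu_n(du)$. ∎

**Proof of Corollary 1.** For $0<\epsilon<1/2$ and $s\le1$,
$$\mu_n(0,\zeta+\epsilon]\,s^{\zeta+\epsilon}\le\Lambda_n(s)\le\Lambda_n(1)\,s^{\hat\alpha_n}.$$
Both prefactors are bounded away from zero and infinity in probability. Since $\Lambda_n(S/\hat q_n)=np_n\to0$, it follows that $\log(np_n)/\log(S/\hat q_n)\to\zeta$ in probability. By (A.1), $S/q_n\sim np_n$. ∎

**Proof of Theorem 2.** *(i)* Let $\epsilon<1/2$. Condition on $\Gamma_2,\Gamma_3,\dots$, and let constants depend on these points and on $\epsilon$, but not on $\gamma=\Gamma_1$. Write
$$D_\nu(u)=\frac{\gamma^{u-1}}{1+L_\nu(\gamma)}+W^*(u)-\Sigma^*(u),$$
where $W^*$ and $\Sigma^*$ are the two terms of (2) with the first point omitted.

Suppose that $\zeta\ge\epsilon$, and put $R=\gamma^{\epsilon/2-1}/\{1+L_\nu(\gamma)\}$. For $\gamma\le1$, the relations $D_\nu(\epsilon/2)\le0=D_\nu(\zeta)$ give
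$$R\le C+\Sigma^*(\epsilon/2)\le C+C\Sigma^*(\zeta),\qquad\Sigma^*(\zeta)\le C(1/2-\zeta)^{-2/3}+\gamma^{\epsilon/2}R.$$
For small $\gamma$ it follows that $\Sigma^*(\zeta)\le C(1/2-\zeta)^{-2/3}$, and Lemma A.3 gives $|\nu|\le C$. Then $\Sigma^*(\epsilon/2)\le C$, so $R\le C$. But $R\ge\gamma^{\epsilon/2-1}/(1+C\gamma^{\epsilon-1})$, which diverges as $\gamma\to0$. Thus $\zeta<\epsilon$ whenever $\gamma$ is small enough. This has positive probability, since $\gamma$ is conditionally uniform on $(0,\Gamma_2)$.

*(ii)* We use two published results. First, the centered stationary Gaussian process $Y$ with covariance $\operatorname{sech}(t/2)$ satisfies
$$P\{Y<0\text{ on }[0,T]\}=e^{-3T/16+o(T)}.\tag{A.13}$$
This is the gap probability for the Gaussian power series in FitzGerald, Tribe and Zaboronski (2022, Section 3.1), after the substitution $x=\tanh(t/2)$. Second, $N$ can be coupled with a Brownian motion $\mathbb W$ so that
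$$\Delta=\sup_{s\ge0}\frac{|N(s)-s-\mathbb W(s)|}{\log(2+s)}$$
has a finite exponential moment (Komlós, Major and Tusnády 1975; Kurtz 1978).

For $T\ge1$, integration by parts gives, uniformly in $0<\eta<1/2$,
$$T^\eta\int_T^\infty s^{-1/2-\eta}(dN-ds)=Z_T(\eta)+O\big(\Delta T^{-1/2}\log(2+T)\big).\tag{A.14}$$
Here $Z_T$ has the law of the Laplace transform of white noise on $(0,\infty)$. Its covariance is $1/(\eta+\eta')$, so $\sqrt{2\eta}\,Z_T(\eta)$ is a copy of $Y$ in the variable $\log\eta$.

By the Cameron–Martin formula and Hölder's inequality, a shift of bounded norm does not change the exponent in (A.13). That is, if $\mathcal Lh$ is the Laplace transform of a function $h$ with bounded $L^2$ norm, then
$$P\{Z_T<\mathcal Lh\text{ on }[q,p]\}=(q/p)^{3/16+o(1)}\qquad\text{as }q/p\to0.\tag{A.15}$$

*Lower bound.* Take $T=\log^5(1/\epsilon)$ and $h(x)=-e^{-x/2}$, so that $\mathcal Lh\le-1$ on $(0,1/2]$. Outside an event of probability $o(\epsilon)$, we have $\Delta\le\log^2(1/\epsilon)$, and the error in (A.14) is $o(1)$. By (A.15), the integral in (A.14) is negative for all $\eta\in[\epsilon,1/2)$ with probability at least $\epsilon^{3/16+o(1)}$.

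This event is independent of $\{N(s)\le s\text{ for all }s\le T\}$. By the ballot theorem (Takács 1967), the latter has probability $E(1-N(T)/T)_+\ge cT^{-1/2}$. On it, $\int_0^Ts^{u-1}(dN-ds)\le0$. When both events occur, $D_\nu\le W<0$ on $(0,1/2-\epsilon]$, so $\zeta>1/2-\epsilon$.

*Upper bound.* Fix a small $\kappa>0$. By the coupling, $B$ is within $C\Delta$ of a Brownian motion, so $K^*=\sup_x|B(x)|/(1+x)^{1/2+\kappa}$ has moments of all orders. Outside an event of probability $O(\epsilon^{1/4})$,
$$\max\{K^*,\Delta,N(1)\}\le\epsilon^{-\kappa},\qquad\Gamma_1\ge\epsilon^{1/4}.$$
These bounds imply $|N(s)-s|\le C\epsilon^{-\kappa}s^{2/3}$ for $s\ge1$.

Suppose in addition that $\eta_1=1/2-\zeta<\epsilon$. Then $W(\zeta)\le C\epsilon^{-\kappa}\eta_1^{-1/2-\kappa}$. Since $D_\nu(\zeta)=0$, Lemma A.3 with $A=C\epsilon^{-3\kappa}$ gives $|\nu|\le C\epsilon^{1/2-2\kappa}$. For $\eta\le1/4$,
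$$0\ge D_\nu(1/2-\eta)\ge-4+\int_1^\infty s^{-1/2-\eta}(dN-ds)-|\nu|\int_1^\infty s^{-1-\eta}dN.$$
By (A.14), $Z_1(\eta)\le C\epsilon^{-\kappa}+C\epsilon^{1/2-3\kappa}/\eta$.

Put $p=\epsilon^{2\kappa}$ and $q=\epsilon^{1-6\kappa}$. On $[q,p]$, the last bound is less than $\mathcal Lh$ for $h(x)=C(\sqrt p\,e^{-px}+\sqrt q\,e^{-qx})$, and this $h$ has bounded norm. By (A.15),
$$P(\zeta>1/2-\epsilon)\le\epsilon^{3(1-8\kappa)/16+o(1)}+O(\epsilon^{1/4}).$$
Letting $\kappa\downarrow0$ completes the proof. ∎

**Proof of Theorem 3.** Moving the mass outside $[1/\max_i\log X_i,1/\min_i\log X_i]$ to the nearest endpoint increases the likelihood and preserves the floor. Thus a maximizer exists by compactness, and it is supported in $U_n$ with probability tending to one. Since $G_0$ is eventually feasible, Lemma A.1 and (A.5) apply to $\check G_n$.

In particular, $\check G_n$ has mass within $n^{-\beta/15}$ of $1$. For $1/(2\ell)\le u\le1$, we also have
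$$\pi(du)=w_0^{-1}uS^{(1-u)/2}\check G_n(du)\ge\check G_n(du).$$
Hence $\check G_n(0,1-n^{-\beta/15})=O(n^{-\beta/15})<\underline w_n$. The left endpoint of its support must therefore lie within $n^{-\beta/15}$ of $1$. ∎
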